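# Welch-Optimal Signature Waveforms under Fractional Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous Multi-User Detection (MUD) each user arrives with a real delay, but signatures are usually designed for integer delays. With $M$ measurements and delays $0,1,\dots,\tau$, Gabor frames and Kerdock codes hold about $M^2/(\tau+1)$ users at the Welch-optimal coherence $1/\sqrt M$. This paper asks how many users remain when the delays range over $[0,\tau]$. Coherence here covers distinct users at all real delays, and each single user at distinct integer delays.

For a positive one-chip pulse, any linear processing of the chip-matched samples, and $\tau=o(M^{1/3})$, coherence $1/\sqrt M$ allows at most $(1+o(1))M^2/(\tau(\tau+1))$ users. Kerdock sets over $\mathbb F_{\tau+1}$ give $M^2/(\tau+1)^2$ users, with signatures of length $(\tau+1)M$, when $\tau+1$ is a power of two and $M$ is an even power of $\tau+1$. For front-ends that measure Fourier coefficients, with $\tau$ fixed, asymptotically optimal coherence allows at most $(1+o(1))M^2/(\tau+1)^2$ users. This constant is attained when $\tau+1$ is a power of two. If the frequencies are equidistributed, only $o(M^2)$ users are possible, and for the full Fourier transform this cannot be improved.

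## I. Introduction

A random access receiver must identify a few active users out of a large population without knowing when their signals arrive. Compressive MUD treats every pair of a user and a delay as a column of a measurement matrix, and looks for a sparse combination of columns that explains the measurements [1], [2]. Many guarantees for this task depend on the largest correlation between two columns, the coherence [1]–[3]. When the columns greatly outnumber the $M$ measurements, the coherence is at least $(1-o(1))/\sqrt M$, by the Welch bound [4].

Chi, Xie and Calderbank [1] begin with continuous delays and round them down to whole chips. They then divide a Gabor frame or a Kerdock code among the users. For prime $M$, their Alltop Gabor design before subsampling holds $M\lfloor M/(\tau+1)\rfloor$ users at coherence $1/\sqrt M$. We ask how far such a design can be carried once the rounding is removed. Since only $\tau+1$ columns per user are involved, one might expect to lose a constant fraction of the users. In the range of parameters treated here, the loss is a second factor of $\tau$.

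### A. Main Contributions

First, we bound the coherence of every signature set and every front-end built from a positive one-chip pulse (Theorem 1). At coherence $1/\sqrt M$ and for $\tau=o(M^{1/3})$, the bound gives $N\le(1+o(1))M^2/(\tau(\tau+1))$ users. One extra delay per chip is enough to force this. Optimal coherence makes the matrix of correlations between two users nearly rank one. Exterior products of their columns are then nearly orthogonal, and each user takes up $\binom{\tau+1}{2}$ of only $\binom M2$ dimensions.

Second, we treat front-ends that measure Fourier coefficients, for any pulse and fixed $\tau$ (Theorem 2). Asymptotically optimal coherence forces $N\le(1+o(1))M^2/(\tau+1)^2$. It forces $N=o(M^2)$ when the frequencies are equidistributed, as they are when chosen at random.

Third, we give explicit signatures for infinite families of lengths that are powers of two (Propositions 1–3). They match the first bound within a factor $1+1/\tau$. They match the second exactly when $\tau+1$ is a power of two, and they show that $o(M^2)$ is best possible for the full Fourier transform.

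These results concern coherence at the Welch level. They are not lower bounds on the error probability of a detector. We also show that, when $M$ is a power of four, doubling the squared coherence restores order $M^2/\tau$ users.

### B. Relationship to Prior Work

The bounds of Welch [4] and Levenshtein [5] apply to arbitrary lists of vectors. They rule out coherence $1/\sqrt M$ only when the list has order $M^2$ members. With $O(\tau)$ delays per user, this gives $N=O(M^2/\tau)$. Bounds for low correlation zones [6], and recent work on the size of optimal families [7], concern integer shifts. Applebaum et al. [2] also round the delays. Fractional delays have been studied for randomly spread CDMA [8], and off-grid parameters as a source of basis mismatch [9]. We know of no earlier bound of order $M^2/\tau^2$, and no earlier family of that size with optimal coherence at all real delays.

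Several tools are borrowed. Comparing the rank and Frobenius norm of a Gram matrix in a tensor power goes back to Welch [4]. Counting in exterior powers is familiar from Lovász [10]. Kerdock sets [11] over fields of characteristic two, and their orthonormal bases, are classical [12], [13]. Our Lemma 3 is an instance of the decomposition of bent functions on cosets studied in [14]. The rank estimate for Proposition 3 is of the Delsarte–Goethals type [15]. What we add is the rank-one rigidity caused by fractional delays, and the use of these structures to meet the resulting bounds.

### C. Organization of this paper and Notations

Sections II and III give the model and the two front-ends. Section IV states the bounds, and Section V proves them. Section VI gives the signatures, Section VII lists numerical values, and Section VIII concludes. The Appendix contains the remaining proofs.

We write $j=\sqrt{-1}$, and $\|\cdot\|_F$ for the Frobenius norm. The exterior square of $\mathbb C^M$ has dimension $\binom M2$ and inner product
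$$\langle \mathbf u\wedge\mathbf v,\mathbf u'\wedge\mathbf v'\rangle=(\mathbf u^H\mathbf u')(\mathbf v^H\mathbf v')-(\mathbf u^H\mathbf v')(\mathbf v^H\mathbf u').$$

## II. System Model

Time is measured in chips. Each of $N\ge2$ users has a sequence $\mathbf a_n\in\mathbb C^P$. As in [1], a cyclic extension lets us treat its waveform as periodic:
$$s_n(t)=\sum_{\ell\in\mathbb Z}a_{n,\ell\bmod P}\,p(t-\ell).$$
Delays lie in $[0,\tau]$, where $\tau\ge1$ is an integer. The receiver has filters $h_1,\dots,h_M$. A user with delay $\theta$ contributes a multiple of the vector $\mathbf v_n(\theta)$ with entries
$$[\mathbf v_n(\theta)]_i=\int_0^P h_i^*(t)\,s_n(t-\theta)\,dt .$$
We assume that these vectors are nonzero, and put $\mathbf x_n(\theta)=\mathbf v_n(\theta)/\|\mathbf v_n(\theta)\|$.

**Definition 1.** The *continuous-delay coherence* $\mu_c$ is the smallest number such that

- $|\mathbf x_n(\theta)^H\mathbf x_{n'}(\theta')|\le\mu_c$ for all $n\ne n'$ and all $\theta,\theta'\in[0,\tau]$;
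- $|\mathbf x_n(d)^H\mathbf x_n(d')|\le\mu_c$ for all $n$ and all integers $0\le d<d'\le\tau$.

Restricting the first condition to integer delays gives the worst-case coherence of [1]. The second condition says that whole-chip delays can be resolved. Without it, a user could produce the same column at every delay.

## III. Compressive MUD Front-Ends

### A. Chip front-ends

Let $p$ have unit energy, be positive on $(0,1)$, and vanish elsewhere. Rectangular and half-sine pulses are examples. A *chip front-end* has filters $h_i(t)=\sum_\ell H_{i\ell}^*\,p(t-\ell)$ for an arbitrary $\mathbf H\in\mathbb C^{M\times P}$. This is the bank of generalized matched filters of [1]. It includes subsampling after a chip-matched filter, but not ideal point sampling of the unfiltered signal.

Put $R(\alpha)=\int p(t)p(t-\alpha)\,dt$, and let $\mathcal T_d$ be the cyclic shift by $d$. For integer $d$ and $0\le\alpha\le1$,
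$$\mathbf v_n(d)=\mathbf H\mathcal T_d\mathbf a_n,\qquad \mathbf v_n(d+\alpha)=R(\alpha)\mathbf v_n(d)+R(1-\alpha)\mathbf v_n(d+1).\tag{1}$$
The function $R$ is continuous, positive on $[0,1)$, and zero at $1$. Hence some delay between $d$ and $d+1$ produces the column
$$\bar{\mathbf x}_n(d+\tfrac12)=\frac{\mathbf x_n(d)+\mathbf x_n(d+1)}{\|\mathbf x_n(d)+\mathbf x_n(d+1)\|}.\tag{2}$$
This delay is $d+\frac12$ when the vectors $\mathbf v_n(d)$ have equal norms, as in [1]. For integers $d$ we put $\bar{\mathbf x}_n(d)=\mathbf x_n(d)$.

Any prescribed unit vectors $\mathbf x_{n,d}$, $0\le d\le\tau$, can serve as the integer-delay columns. Take $P=(\tau+1)M$, keep the chip samples with indices $(\tau+1)i$, and set
$$a_{n,((\tau+1)i-d)\bmod P}=[\mathbf x_{n,d}]_i/\sqrt{\tau+1},\qquad 0\le i<M.\tag{3}$$
We call this front-end the *uniform sampler*.

### B. Tone front-ends

A *tone front-end* has filters $h_i(t)=e^{j\lambda_it}$, with distinct frequencies $\lambda_i\in(2\pi/P)\mathbb Z\cap[-\pi,\pi)$. For any pulse,
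$$\mathbf x_n(\theta)=\mathbf U_\theta\,\mathbf x_n(0),\qquad \mathbf U_\theta=e^{-j\theta\boldsymbol\Lambda},\quad \boldsymbol\Lambda=\operatorname{diag}(\lambda_i).\tag{4}$$
At integer delays this is the partial DFT receiver of [1], up to a gain on each tone. In our constructions we assume that the Fourier transform of $p$ is nonzero at the tones used. Then $\mathbf x_n(0)$ can be any unit vector.

## IV. Limits on the Number of Users

**Theorem 1.** *Suppose that $M\ge200$ and $\tau\le M$. For every chip front-end, every signature set and every integer $1\le L\le\tau$,*
$$M\mu_c^2\ \ge\ 1-\frac{13M}{N\tau}+\frac1{25600L^2}\left(1-\frac{M^2}{NL(2\tau+1-L)}-\frac{30L}{M}\right).\tag{5}$$

The constants have not been optimized. The proof uses only the integer delays and the columns (2).

**Corollary 1.** *For chip front-ends the following hold.*

*(a) If $M\to\infty$, $\tau=o(M^{1/3})$ and $M\mu_c^2\le1+o(\tau^{-2})$, then*
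$$N\le(1+o(1))\frac{M^2}{\tau(\tau+1)}.$$

*(b) If $M\ge1400$, $\tau\le M$ and $M\mu_c^2\le1+\epsilon$ with $0\le\epsilon\le10^{-6}$, then for an absolute constant $C$,*
$$N\le C\,\frac{M^2}{\tau}\max\{\tau^{-1},\,M^{-1/3},\,\sqrt\epsilon\}.$$

*Proof.* For (a), suppose that $N\ge(1+\gamma)M^2/(\tau(\tau+1))$ along a subsequence, with $\gamma>0$ fixed. Take $L=\tau$. Then $13M/(N\tau)=O(\tau/M)=o(\tau^{-2})$, while the bracket in (5) is at least $\gamma/(1+\gamma)-o(1)$. This contradicts the assumption on $\mu_c$.

For (b), take $L=\lfloor\min\{\tau,M^{1/3},(102400\epsilon)^{-1/2}\}\rfloor\ge1$. If $NL\tau\ge4M^2$, the bracket is at least $1/2$, so $13M/(N\tau)\ge1/(102400L^2)$. Since $L^3\le M$, this gives $N=O(M^2/(\tau L))$. The same bound is immediate if $NL\tau<4M^2$. ∎

**Theorem 2.** *Fix $\tau$. Consider a sequence of tone front-ends and signature sets with $M\to\infty$ and $\limsup M\mu_c^2\le1$. Then*
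$$\limsup\frac N{M^2}\le\frac1{(\tau+1)^2}.$$
*If the empirical distribution of the tones converges weakly to a measure with infinite support, then $N=o(M^2)$.*

The second statement applies to the full DFT and, almost surely, to uniformly random sets of tones. It holds even if the signatures are designed after the tones are drawn.

## V. Proofs of Main Theorems

### A. Preparations

For a positive semidefinite matrix $\mathbf G$, the Cauchy–Schwarz inequality gives
$$(\operatorname{tr}\mathbf G)^2\le\operatorname{rank}(\mathbf G)\,\|\mathbf G\|_F^2.\tag{6}$$

The next lemma says that nine correlations of nearly equal modulus force a $2\times2$ matrix to be nearly singular. It is proved in Appendix A.

**Lemma 1.** *Let $\mathbf u_0,\mathbf u_1,\mathbf v_0,\mathbf v_1$ be unit vectors with $|\mathbf u_0^H\mathbf u_1|\le\frac1{10}$ and $|\mathbf v_0^H\mathbf v_1|\le\frac1{10}$. Let $\mathbf u_{1/2}$ and $\mathbf v_{1/2}$ be the normalizations of $\mathbf u_0+\mathbf u_1$ and $\mathbf v_0+\mathbf v_1$. Suppose that $\mu>0$, $\delta\le\frac1{100}$, and*
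$$(1-\delta)\mu^2\le|\mathbf u_s^H\mathbf v_t|^2\le\mu^2\qquad\text{for all } s,t\in\{0,\tfrac12,1\}.$$
*Then*
$$\frac{(\mathbf u_0^H\mathbf v_0)(\mathbf u_1^H\mathbf v_1)}{(\mathbf u_0^H\mathbf v_1)(\mathbf u_1^H\mathbf v_0)}=e^\zeta\quad\text{for some }\zeta\text{ with }|\zeta|\le3\delta .$$

Consider a chip front-end and a number $\mu$ with $\mu_c\le\mu$ and $0<\mu\le\frac1{10}$. Let $\Gamma=\{0,\frac12,1,\dots,\tau\}$. For $n\ne n'$ and $s,t\in\Gamma$, define the *deficit*
$$\delta_{nn'}(s,t)=1-|\bar{\mathbf x}_n(s)^H\bar{\mathbf x}_{n'}(t)|^2/\mu^2\ \in[0,1].$$
For integers $d<d'$ put $\mathbf w_{n,d,d'}=\mathbf x_n(d)\wedge\mathbf x_n(d')$.

**Lemma 2.** *Let $n\ne n'$, and let $\Delta$ be the sum of $\delta_{nn'}$ over the points of $\Gamma^2$ in the rectangle $[d,d']\times[k,k']$. Then*
$$|\langle\mathbf w_{n,d,d'},\mathbf w_{n',k,k'}\rangle|^2\le400\mu^4\Delta .$$

*Proof.* The left side is at most $4\mu^4$, so we may assume $\Delta\le1/100$. Apply Lemma 1 to each unit square of the rectangle, with $\delta$ the largest of its nine deficits. The ratios telescope, and their product is the corresponding ratio for the four corners of the rectangle. Each grid point lies in at most four unit squares. The corner ratio is therefore $e^\zeta$ with $|\zeta|\le12\Delta\le0.12$. The inner product then has modulus at most $\mu^2|e^\zeta-1|\le13\mu^2\Delta$, which suffices. ∎

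### B. Proof of Theorem 1

The right side of (5) is less than $2$. It is therefore enough to prove (5) with $\mu_c$ replaced by any $\mu>0$ satisfying $\mu_c^2\le\mu^2\le2/M$. Note that $\mu\le1/10$. Put
$$D=|\Gamma|=2\tau+1,\qquad \eta=M\mu^2-1+\frac{13M}{N\tau}.$$

*The total deficit.* Fix $n$ and $s\in\Gamma$. At most five points $t\in\Gamma$ have $|s-t|\le1$. For every other $t$, the vectors $\bar{\mathbf x}_n(s)$ and $\bar{\mathbf x}_n(t)$ are formed from disjoint sets of integer-delay columns. Their squared correlation is then at most $(4\mu/1.8)^2\le5\mu^2$. Hence
$$\sum_{t\in\Gamma}|\bar{\mathbf x}_n(s)^H\bar{\mathbf x}_n(t)|^2\le5+10\tau\mu^2\le25 .$$
Apply (6) to the Gram matrix of all $ND$ vectors $\bar{\mathbf x}_n(s)$. The squared correlations between distinct users sum to at least $(ND)^2/M-25ND$. Since $D\ge2\tau$, it follows that
$$0\le\mu^2\sum_{n\ne n'}\sum_{s,t\in\Gamma}\delta_{nn'}(s,t)\le\frac{(ND)^2}{M}\,\eta.\tag{7}$$
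In particular $\eta\ge0$.

*The exterior products.* The number of integer pairs $0\le d<d'\le\tau$ with $d'-d\le L$ is
$$J=\tfrac12L(2\tau+1-L)\ge\tfrac14LD .$$
Let $\mathbf G$ be the Gram matrix of the corresponding $W=NJ$ vectors $\mathbf w_{n,d,d'}$. Its rank is at most $M^2/2$. Its diagonal entries lie in $[1-2/M,1]$.

Consider the entries of one row that belong to the same user. At most $4L$ pairs share exactly one endpoint with the given pair, and these entries have modulus at most $\mu+\mu^2\le1.1\mu$. At most $LM$ pairs share no endpoint, and these have modulus at most $2\mu^2$. Including the diagonal, the squares of these entries sum to at most $1+26L/M$.

Now consider distinct users. A point of $\Gamma$ lies in at most $\sum_{l=1}^L(l+1)\le2L^2$ of the intervals $[d,d']$. So a point of $\Gamma^2$ lies in at most $4L^4$ rectangles. By Lemma 2 and (7), the squares of all entries between distinct users sum to at most
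$$1600\mu^2L^4\frac{(ND)^2}M\eta\ \le\ 51200L^2\frac{W^2}{M^2}\eta .$$

Inequality (6) for $\mathbf G$, divided by $W^2$, now gives
$$1-\frac4M\le\beta\Big(1+\frac{26L}M\Big)+25600L^2\eta,\qquad \beta=\frac{M^2}{2W}.$$
If $\beta\le1$, this yields $25600L^2\eta\ge1-\beta-30L/M$, which is (5). If $\beta>1$, the same inequality follows from $\eta\ge0$. ∎

### C. Proof of Theorem 2

Suppose $0<\rho<\limsup N/M^2$. After passing to a subsequence and discarding users, we may assume that $N/M^2\to\rho$. We may also assume that the empirical distribution of the tones converges to a probability measure $\nu$ on $[-\pi,\pi]$. Write $\mathbf x_n=\mathbf x_n(0)$. Probabilities below refer to a uniformly random user, or a uniformly random pair of distinct users.

*Most users have spectrum $\nu$.* Let $\mathcal N$ contain a fixed positive fraction of the users, and put $\mathbf S=|\mathcal N|^{-1}\sum_{n\in\mathcal N}\mathbf x_n\mathbf x_n^H$. Then $\operatorname{tr}\mathbf S=1$ and $\operatorname{tr}\mathbf S^2\le|\mathcal N|^{-1}+\mu_c^2$. Hence
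$$\|\mathbf S-\mathbf I/M\|_F^2=o(1/M).\tag{8}$$
By Cauchy–Schwarz, $\operatorname{tr}(\mathbf S\phi(\boldsymbol\Lambda))\to\int\phi\,d\nu$ for every continuous $\phi$. For real $\phi$, apply this to the users whose value $\mathbf x_n^H\phi(\boldsymbol\Lambda)\mathbf x_n$ is above, or below, the integral by a fixed amount. Neither set can have positive density, so
$$\mathbf x_n^H\phi(\boldsymbol\Lambda)\mathbf x_n\to\int\phi\,d\nu\quad\text{in probability}.\tag{9}$$

The second condition of Definition 1 now gives $\int e^{-jd\lambda}d\nu(\lambda)=0$ for $d=1,\dots,\tau$. Thus $\int|\sum_{d=0}^\tau e^{jd(\lambda-\lambda_0)}|^2d\nu(\lambda)=\tau+1$ for every $\lambda_0$, and so
$$\nu(\{\lambda_0\})\le1/(\tau+1).\tag{10}$$
In particular the support of $\nu$ has at least two points.

*Most pairs have rank-one correlation.* For $n\ne n'$ define the entire function $f(z)=\sqrt M\,\mathbf x_n^H\mathbf U_z\mathbf x_{n'}$. With $\mathbf S$ formed from all users, every matrix $\mathbf A$ satisfies
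$$\sum_{n,n'}|\mathbf x_n^H\mathbf A\mathbf x_{n'}|^2=N^2\operatorname{tr}(\mathbf A\mathbf S\mathbf A^H\mathbf S).$$
Take $\mathbf A=\mathbf U_\theta$. The terms with $n=n'$ sum to at most $N$, so (8) gives $\mathbb E|f(\theta)|^2\ge1-o(1)$ uniformly in real $\theta$. Also $|f|^2\le M\mu_c^2\le1+o(1)$ on $[-\tau,\tau]$. Therefore
$$\mathbb E\int_{-\tau}^{\tau}\big||f(\theta)|^2-1\big|\,d\theta\to0.\tag{11}$$

Taking $\mathbf A=\boldsymbol\Lambda^i$ gives $\mathbb E|f^{(i)}(0)|^2\le2\pi^{2i}$ for all $i\ge0$, once $M$ is large. Let $\mathcal F_B$ be the set of entire functions with $|f^{(i)}(0)|\le B(2\pi)^i$ for all $i$. A union bound and Markov's inequality show that $f\in\mathcal F_B$ with probability at least $1-3/B^2$. The set $\mathcal F_B$ is compact under locally uniform convergence, and its members satisfy $|f(z)|\le Be^{2\pi|z|}$.

Suppose that a member of $\mathcal F_B$ has modulus one on $[-\tau,\tau]$. Then $f(z)f(z^*)^*\equiv1$, so $f$ has no zeros. By Hadamard's factorization theorem, $f(z)=e^{az+b}$. For such a function
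$$f(\theta_3-\theta_1)f(\theta_4-\theta_2)-f(\theta_4-\theta_1)f(\theta_3-\theta_2)=0 .$$
Fix $\theta_1,\dots,\theta_4\in[0,\tau]$. By compactness and (11), this determinant tends to zero in probability for the random function $f$. It is bounded by $2M\mu_c^2$, so it also tends to zero in mean square. Equivalently,
$$\mathbb E\,\big|\langle\mathbf x_n(\theta_1)\wedge\mathbf x_n(\theta_2),\ \mathbf x_{n'}(\theta_3)\wedge\mathbf x_{n'}(\theta_4)\rangle\big|^2=o(M^{-2}).\tag{12}$$

*Counting dimensions.* Take distinct points $\xi_1,\xi_2$ in the support of $\nu$, with disjoint closed neighborhoods $I_1,I_2$. Choose real continuous functions $\phi_i$ supported in $I_i$ with $\int\phi_i^2d\nu=1$. The vectors
$$\mathbf w_n^0=\phi_1(\boldsymbol\Lambda)\mathbf x_n\wedge\phi_2(\boldsymbol\Lambda)\mathbf x_n$$
lie in the span $\mathcal V$ of the products of a coordinate vector with tone in $I_1$ and one with tone in $I_2$. This space has dimension $r\le(\nu(I_1)\nu(I_2)+o(1))M^2$. The norms $\|\mathbf w_n^0\|$ are bounded, and by (9) they tend to $1$ in probability.

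The functions $\lambda\mapsto e^{-j\theta\lambda}$, $\theta\in[0,\tau]$, span a dense subspace of $C[-\pi,\pi]$. Indeed, a measure annihilating them has an entire Fourier transform that vanishes on an interval, and so the measure is zero. Given $0<\gamma<1$, replace $\phi_1,\phi_2$ by sufficiently close members of this span. We obtain vectors $\mathbf w_n$ with $\|\mathbf w_n-\mathbf w_n^0\|\le\gamma$.

Each $\mathbf w_n$ is a fixed finite combination of vectors $\mathbf x_n(\theta_1)\wedge\mathbf x_n(\theta_2)$. By (12), the off-diagonal entries of their Gram matrix $\mathbf G$ have squares summing to $o(N^2/M^2)=o(N)$. Let $\boldsymbol\Pi$ be the orthogonal projection onto $\mathcal V$. Then
$$N\big((1-\gamma)^2-o(1)\big)\le\sum_n\|\boldsymbol\Pi\mathbf w_n\|^2\le\sqrt r\,\|\mathbf G\|_F\le\sqrt{rN}\big((1+\gamma)^2+o(1)\big).$$
Let $M\to\infty$, then let $\gamma\to0$, and finally shrink $I_1$ and $I_2$. This gives
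$$\rho\le\nu(\{\xi_1\})\,\nu(\{\xi_2\}).$$
By (10), $\rho\le(\tau+1)^{-2}$. If the support of $\nu$ is infinite, it contains points of arbitrarily small mass, and no $\rho>0$ is possible. ∎

## VI. Deterministic Signature Waveforms

### A. Kerdock sets over $\mathbb F_q$

Let $q\ge2$ be a power of two, let $m$ be odd, and put $F=\mathbb F_{q^m}$ and $M=q^{m+1}$. Write $T:F\to\mathbb F_q$ and $\operatorname{tr}:\mathbb F_q\to\mathbb F_2$ for the field traces, and $\operatorname{Tr}=\operatorname{tr}\circ T$. For $a\in F$ define
$$B_a(u,y)=T(a^2uy)+T(au)T(ay).$$
This $\mathbb F_q$-bilinear form is alternating, because $T(u^2)=T(u)^2$. Given an $\mathbb F_2$-basis $(e_i)$ of $F$, put $Q_a(\sum u_ie_i)=\sum_{i<l}\operatorname{tr}B_a(e_i,e_l)\,u_iu_l$. This is a quadratic form with polar form $\operatorname{tr}B_a$.

Users are indexed by $n=(a,b)\in F^2$, so there are $M^2/q^2$ of them. Coordinates of $\mathbb C^M$ are indexed by $(u,z)\in F\times\mathbb F_q$. Define
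$$f_n(u,z)=(-1)^{Q_a(u)+\operatorname{Tr}(bu)+\operatorname{tr}(zT(au))}.$$
The coordinates fall into $q$ blocks according to $z$. Two users interact in at most one block, as the next lemma shows (Appendix B).

**Lemma 3.** *For distinct $n=(a,b)$ and $n'=(a',b')$, put $S(z)=\sum_uf_n(u,z)f_{n'}(u,z)$. If $a=a'$, then $S\equiv0$. Otherwise $S(z)$ is nonzero for exactly one $z$, and there $|S(z)|=\sqrt M$.*

It follows that
$$\Big|\frac1M\sum_{u,z}\omega(z)f_n(u,z)f_{n'}(u,z)\Big|\le\frac1{\sqrt M}\qquad\text{whenever }|\omega|\le1.\tag{13}$$
We therefore arrange for a delay to change only the phase of each block, exactly or approximately.

### B. Signatures for the two front-ends

The following propositions are proved in Appendices C–E.

**Proposition 1.** *For the uniform sampler, with $P=(\tau+1)M$, there are explicit signatures with chips proportional to $\pm1,\pm j$ and with the following parameters.*

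*(a) If $\tau+1=q$ and $M=q^{m+1}$ with $m$ odd, then $N=M^2/(\tau+1)^2$ and $\mu_c=1/\sqrt M$.*

*(b) If $M$ is a power of four and $\tau<M$, then $N=\frac M2\lfloor M/(\tau+1)\rfloor$ and $\mu_c\le\sqrt{2/M}$.*

For $m\ge3$ we have $\tau<M^{1/4}$, so Corollary 1(a) applies. Along these parameters, as $\tau\to\infty$, the largest number of users that any chip front-end holds at coherence $1/\sqrt M$ is $(1+o(1))M^2/\tau^2$.

**Proposition 2.** *Let $\tau+1=q$ and $M=q^{m+1}$ with $m$ odd, and let $P\ge M$ be a multiple of $q$. There is a tone front-end with $N=M^2/(\tau+1)^2$ explicit signatures and*
$$\mu_c\le1/\sqrt M+2\pi M/P .$$

Taking $P/M^{3/2}\to\infty$ shows that the constant in Theorem 2 is sharp when $\tau+1$ is a power of two.

**Proposition 3.** *Let $q=2^r$ with $r$ odd, let $P=M=q^{m+1}$ with $m$ odd, and let $\tau<M$. For the tone front-end with all $M$ frequencies, there are $N=M^2/q^2$ explicit signatures with*
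$$\sqrt M\,\mu_c\le1+2\sqrt q\,e^{\pi\tau}\big(e^{\pi\tau/q}-1\big).$$

For fixed $\tau$ the right side is $1+O(q^{-1/2})$, uniformly in $m$. Since $q$ may grow as slowly as we like compared with $M$, the conclusion $N=o(M^2)$ in Theorem 2 cannot be given any rate.

## VII. Numerical Examples

The table lists numbers of users for the uniform sampler. The integer-delay column comes from dividing $M$ mutually unbiased Kerdock bases [13] among the users and applying (3). The other two columns evaluate Proposition 1.

| $\tau$ | $M$ | Integer delays, $M\mu^2=1$ | Real delays, $M\mu_c^2=1$ | Real delays, $M\mu_c^2\le2$ |
|---|---|---|---|---|
| 3 | $2^8$ | $2^{14}$ | $2^{12}$ | $2^{13}$ |
| 7 | $2^{12}$ | $2^{21}$ | $2^{18}$ | $2^{20}$ |
| 15 | $2^{16}$ | $2^{28}$ | $2^{24}$ | $2^{27}$ |

The constants in Theorem 1 are too crude to certify near-optimality at these particular sizes.

## VIII. Conclusions

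For chip front-ends with $\tau=o(M^{1/3})$, fractional delays reduce the number of users at coherence $1/\sqrt M$ from order $M^2/\tau$ to at most order $M^2/\tau^2$. Kerdock sets over $\mathbb F_{\tau+1}$ attain the smaller order for the parameters of Proposition 1. For tone front-ends with fixed $\tau$, the sharp constant is $1/(\tau+1)^2$ when $\tau+1$ is a power of two, and equidistributed tones allow only $o(M^2)$ users.

Three questions remain for chip front-ends. We do not know whether the factor $1+1/\tau$ between the bound and the construction can be removed. We do not know the right order when $\tau$ exceeds $M^{1/3}$. Nor do we know whether order $M^2/\tau$ is possible, as $\tau\to\infty$, with $M\mu_c^2$ bounded by a constant smaller than $2$.

## Appendix

### A. Proof of Lemma 1

For $s,t\in\{0,1\}$ put $c_{st}=\mathbf u_s^H\mathbf v_t/\mu$. Put $g=\Re(\mathbf u_0^H\mathbf u_1)$ and $h=\Re(\mathbf v_0^H\mathbf v_1)$. Let $\varphi_s=\arg(c_{s1}/c_{s0})$ and $\psi=\arg(c_{10}/c_{00})$, all in $(-\pi,\pi]$.

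The hypothesis at $(s,\frac12)$ says that $|c_{s0}+c_{s1}|^2$ lies between $(1-\delta)(2+2h)$ and $2+2h$. Hence $|\Re(c_{s0}^*c_{s1})-h|\le1.1\delta$. Since $|c_{s0}c_{s1}|\in[1-\delta,1]$, we get
$$|\cos\varphi_s-h|\le1.25\delta .$$
In the same way $|\cos\psi-g|\le1.25\delta$. So each of $\varphi_0,\varphi_1,\psi$ is within $0.12$ of $\pm\pi/2$.

We claim that $\varphi_0$ and $\varphi_1$ have the same sign. Let $\sigma=\sum_{s,t}c_{st}$. The hypothesis at $(\frac12,\frac12)$ places $|\sigma|^2$ between $1-\delta$ and $1$ times $(2+2g)(2+2h)$. Thus $1.7\le|\sigma|\le2.2$.

Replace each $c_{st}$ by $c_{st}/|c_{st}|$. The new sum $\sigma'$ differs from $\sigma$ by at most $0.04$, and
$$|\sigma'|^2=A_0^2+A_1^2+2A_0A_1\cos\Big(\psi+\frac{\varphi_1-\varphi_0}2\Big),\qquad A_s=2\cos\frac{\varphi_s}2\in[1.3,1.5].$$
If the signs differ, the angle in this formula is within $0.24$ of a multiple of $\pi$. Its cosine then has modulus at least $0.97$, so $|\sigma'|^2\ge6.6$ or $|\sigma'|^2\le0.18$. Both contradict the bounds on $|\sigma|$, which proves the claim.

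Between $\varphi_0$ and $\varphi_1$ the sine has modulus at least $0.99$. Therefore $|\varphi_1-\varphi_0|\le2.5\delta/0.99\le2.6\delta$. The ratio $c_{00}c_{11}/(c_{01}c_{10})$ has argument $\varphi_1-\varphi_0$. The logarithm of its modulus has absolute value at most $-\log(1-\delta)\le1.1\delta$. Hence $|\zeta|\le3\delta$. ∎

### B. Proof of Lemma 3

Let $g$ be a quadratic form on a finite $\mathbb F_2$-space $V$, and let $\mathcal R$ be the radical of its polar form. Then $g$ is additive on $\mathcal R$, and expanding the square gives
$$\Big(\sum_{v\in V}(-1)^{g(v)}\Big)^2=|V|\sum_{v\in\mathcal R}(-1)^{g(v)}.\tag{14}$$

If $a=a'$, then $S(z)=\sum_u(-1)^{\operatorname{Tr}((b+b')u)}=0$.

Let $a\ne a'$, and put $\ell(u)=T((a+a')u)$. The radical $\mathcal R$ of $\operatorname{tr}(B_a+B_{a'})$ is the $\mathbb F_q$-subspace defined by
$$(a+a')^2u+aT(au)+a'T(a'u)=0 .$$
It is nonzero, since $B_a+B_{a'}$ is alternating and $m$ is odd.

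Suppose $u\in\mathcal R$ and $\ell(u)=0$. Then $T(au)$ and $T(a'u)$ have a common value $s$, and the equation becomes $(a+a')u=s$. Applying $T$ gives $0=ms=s$, so $u=0$. Thus $\ell$ is a bijection from $\mathcal R$ to $\mathbb F_q$.

Now $S(z)=\sum_u(-1)^{g(u)+\operatorname{tr}(z\ell(u))}$, where $g=Q_a+Q_{a'}+\operatorname{Tr}((b+b')\,\cdot\,)$ has radical $\mathcal R$. As $z$ varies, $\operatorname{tr}(z\ell(\cdot))$ runs once through the additive maps $\mathcal R\to\mathbb F_2$. Exactly one of them equals $g$ on $\mathcal R$. By (14), $S(z)^2=q^m\cdot q=M$ for that $z$, and $S(z)=0$ otherwise. ∎

### C. Proof of Proposition 1

(a) Let $(E_{dz})$ be a real Hadamard matrix with rows $d=0,\dots,q-1$ and columns $z\in\mathbb F_q$. Use (3) with
$$\mathbf x_{n,d}(u,z)=j^dE_{dz}f_n(u,z)/\sqrt M .$$
The columns of one user are orthonormal. By (1), each $\mathbf x_n(\theta)$ equals $c\,\mathbf x_{n,d}+s\,\mathbf x_{n,d+1}$ for some $d$ and some $c,s\ge0$ with $c^2+s^2=1$. Its entries are
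$$j^d\,(cE_{dz}+jsE_{d+1,z})\,f_n(u,z)/\sqrt M .$$
The factor multiplying $f_n/\sqrt M$ has modulus one and depends on the coordinate only through $z$. By Lemma 3, two distinct users have correlation of modulus $0$ if $a=a'$ and $1/\sqrt M$ otherwise, at all delays.

(b) Take $q=2$. For each of the $M/2$ values of $a$, the vectors $(-1)^{\varepsilon z}f_{(a,b)}(u,z)/\sqrt M$, with $b\in F$ and $\varepsilon\in\mathbb F_2$, form a real orthonormal basis. By Lemma 3, vectors from different bases have inner product $\pm1/\sqrt M$.

Divide each basis into $\lfloor M/(\tau+1)\rfloor$ disjoint lists $\mathbf y_0,\dots,\mathbf y_\tau$, one per user, and use (3) with columns $j^d\mathbf y_d$. Users from the same basis are orthogonal at all delays. For users from different bases, separate the real and imaginary parts. The squared correlation between $c\mathbf y_d+js\mathbf y_{d+1}$ and $c'\mathbf y'_k+js'\mathbf y'_{k+1}$ is at most
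$$\frac{(cc'+ss')^2+(cs'+sc')^2}M=\frac{1+4csc's'}M\le\frac2M .\qquad∎$$

### D. Proof of Proposition 2

Number the elements $z\in\mathbb F_q$ by $\tilde z\in\{0,\dots,q-1\}$ and the elements $u\in F$ by $\tilde u\in\{0,\dots,M/q-1\}$. Assign to the coordinate $(u,z)$ the tone
$$\lambda(u,z)=-\pi+2\pi(\tilde z/q+\tilde u/P),$$
and put $\mathbf x_n(0)=f_n/\sqrt M$.

For $|\theta|\le\tau$, dropping the term $\tilde u/P$ changes $\mathbf U_\theta$ by at most $2\pi M/P$ in operator norm. After this change, (13) bounds the correlations between distinct users by $1/\sqrt M$. The correlation of a user with itself at lag $d=1,\dots,q-1$ becomes a multiple of $\sum_{\tilde z}e^{-2\pi jd\tilde z/q}=0$. ∎

### E. Proof of Proposition 3

Write the tones as $\lambda=-\pi+2\pi\sum_{i=1}^{r(m+1)}\kappa_i2^{-i}$ with binary digits $\kappa_i$. Let the first $r$ digits be the coordinates of $z$ in an $\mathbb F_2$-basis of $\mathbb F_q$. Let the remaining digits be the coordinates of $u^3$ in an $\mathbb F_2$-basis of $F$. Since $rm$ is odd, cubing permutes $F$, so this matches tones with pairs $(u,z)$ bijectively.

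Put $\mathbf x_n(0)=f_n/\sqrt M$. Each user has a flat spectrum, so its correlation with itself vanishes at lags $1,\dots,\tau$.

Let $n\ne n'$ and $|\theta|\le\tau$. Up to a constant of modulus one,
$$e^{-j\theta\lambda}=\prod_i\Big(\cos(\pi\theta2^{-i})+j(-1)^{\kappa_i}\sin(\pi\theta2^{-i})\Big).$$
Expand the factors with $i>r$. The term containing only their cosines is a function of $z$ bounded by one. By (13), it contributes at most $1/\sqrt M$ to the correlation.

In the remaining terms, expand the first $r$ factors as well. The result is a combination of functions $(-1)^{\operatorname{Tr}(cu^3)+\operatorname{tr}(c'z)}$ with $c\ne0$. The moduli of the coefficients sum to at most
$$\prod_{i\le r}(1+\pi\tau2^{-i})\Big(\prod_{i>r}(1+\pi\tau2^{-i})-1\Big)\le e^{\pi\tau}\big(e^{\pi\tau/q}-1\big).$$
It remains to show that, for $c\neq0$,
$$\Big|\sum_{u,z}f_n(u,z)f_{n'}(u,z)(-1)^{\operatorname{Tr}(cu^3)+\operatorname{tr}(c'z)}\Big|\le2\sqrt{qM}.\tag{15}$$

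The total exponent is a quadratic form on $F\times\mathbb F_q$. With $\ell$ as in Appendix B, its polar form at $(u,z)$ and $(y,w)$ is
$$\operatorname{Tr}\Big(y\big[(a+a')^2u+aT(au)+a'T(a'u)+(a+a')z+cu^2+\sqrt{cu}\,\big]\Big)+\operatorname{tr}(w\ell(u)).$$
A point of the radical therefore has $T(au)=T(a'u)=s$ for some $s\in\mathbb F_q$, and satisfies
$$(a+a')^2u+cu^2+\sqrt{cu}=(a+a')(s+z).$$
Fix one of the $q$ values of $s+z$. Squaring gives an equation of degree four in $u$, with leading coefficient $c^2\ne0$. Each solution $u$ determines $s$, and hence $z$. So the radical has at most $4q$ elements, and (14) gives (15). ∎

## References

[1] Y. Chi, Y. Xie, and R. Calderbank, "Compressive demodulation of mutually interfering signals," arXiv:1303.3904, 2013.

[2] L. Applebaum, W. U. Bajwa, M. F. Duarte, and R. Calderbank, "Asynchronous code-division random access using convex optimization," arXiv:1101.1477, 2011.

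[3] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[4] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[5] V. I. Levenshtein, "Bounds on the maximal cardinality of a code with bounded modulus of the inner product," *Soviet Math. Dokl.*, vol. 25, 1982.

[6] X. H. Tang, P. Z. Fan, and S. Matsufuji, "Lower bounds on correlation of spreading sequence set with low or zero correlation zone," *Electron. Lett.*, vol. 36, 2000.

[7] G. Wu, Z. Wang, and Z. Zha, "On the maximum size of perfect sequence families with optimal crosscorrelation," arXiv:2612.41127.

[8] L. Cottatellucci, R. R. Müller, and M. Debbah, "Asynchronous CDMA systems with random spreading—Part I: Fundamental limits," arXiv:0911.5385, 2009.

[9] Y. Chi, L. L. Scharf, A. Pezeshki, and A. R. Calderbank, "Sensitivity to basis mismatch in compressed sensing," *IEEE Trans. Signal Process.*, vol. 59, 2011.

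[10] L. Lovász, "Flats in matroids and geometric graphs," in *Combinatorial Surveys*, Academic Press, 1977.

[11] A. M. Kerdock, "A class of low-rate nonlinear binary codes," *Inf. Control*, vol. 20, 1972.

[12] W. M. Kantor, "Spreads, translation planes and Kerdock sets. I," *SIAM J. Algebraic Discrete Methods*, vol. 3, 1982.

[13] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, "$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proc. London Math. Soc.*, vol. 75, 1997.

[14] A. Canteaut and P. Charpin, "Decomposing bent functions," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[15] P. Delsarte and J.-M. Goethals, "Alternating bilinear forms over GF(q)," *J. Combin. Theory Ser. A*, vol. 19, 1975.
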